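\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prb}{Problem}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\osc}{osc}

\title{Greedy sparsification with weights of bounded ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how unequal the weights of a sparsifier must be in order to remove the
logarithm from Rudelson's bound. Let $\id_d$ be a convex combination of positive
semidefinite matrices of norm at most $M$. We give a greedy rule that approximates
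$\id_d$ within $\e$ by a sum of
\[
O\left(\frac{M}{\e^2}\left(\ln\Bigl(1+\frac dM\Bigr)+\frac{\ln(2d)}{K}\right)\right)
\]
of these matrices, with weights within a factor $K$ of each other. The rule controls
every prefix, and it works online, that is, when the decomposition changes at every step.
The bound is optimal in all four parameters among online rules. For fixed $\e$ it is
optimal even for a single decomposition. The online lower bound persists in rank one,
so the equal-weight sparsifiers given by the solution of the Kadison--Singer problem have
no online counterpart. With equal weights in rank one we find the sharp constant:
the optimal online error after $N\gg d\ln d$ steps is $(1+o(1))\sqrt{d\ln d/N}$.
It is attained by the greedy rule with the symmetric exponential potential, which
thus needs half as many terms as independent sampling.
\end{abstract}

\maketitle

\section{Introduction}

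A long sum of positive semidefinite matrices can be replaced by a short one with nearly
the same quadratic form. How short it can be depends on the coefficients one is
willing to use. Two extremes have been studied: arbitrary coefficients and equal ones.
This paper is about the range between them.

We write $[m]=\{1,\dots,m\}$. Matrices are real, $\norm{\cdot}$ is the operator norm,
and $c,C$ denote positive absolute constants. An \emph{$M$-decomposition} is a finite
family of $d\times d$ matrices $A_i$ and numbers $\lambda_i>0$ with
\[
\sum_{i\in[m]}\lambda_i=1,\qquad \sum_{i\in[m]}\lambda_iA_i=\id_d,\qquad
0\preceq A_i\preceq M\id_d .
\]
Necessarily $M\ge1$. It is a \emph{John decomposition} if $A_i=d\,u_i\otimes u_i$ for
unit vectors $u_i$; then we take $M=d$.

With arbitrary weights, $Cd/\e^2$ terms approximate $\id_d$ within $\e$. This is due to
Batson, Spielman and Srivastava \cite{BSS} in rank one, and to de Carli Silva, Harvey and
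Sato \cite{CHS} in general. With equal weights, independent sampling gives
$CM\ln(2d)/\e^2$ terms \cite{Rud,Oli}, and the logarithm is needed \cite{INP}.
Deterministic versions of the sampling bound go back to \cite{WX,Zou}. Recently Ivanov
\cite{Iva} obtained it for all prefixes of one sequence, by greedily minimizing
\[
F_\delta(Y)=\tr e^{\delta Y}+\tr e^{-\delta Y}.
\]

For matrices of small rank, equal weights can do better. For John decompositions
$Cd/\e^2$ terms suffice \cite{MSS,FY}, and the underlying signings can now be found in
polynomial time \cite{EJ,JSS}. Kathuria \cite{Kat} proved a signing theorem for rank
$r$ in which $\ln(2r)$ takes the place of $\ln(2d)$. These arguments use the whole
decomposition at once.

The greedy arguments in \cite{BSS,CHS,Iva} are different: each step uses only an average
over the decomposition. They therefore give strategies in the following \emph{online
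game}. In round $k$ an adversary, who knows the past, offers an $M$-decomposition. The
player picks one of its matrices, which we denote by $A_{i_k}$, and assigns it a
weight. Neither choice can be revised. A fixed decomposition is the case of an adversary
who repeats the same offer.

We ask what happens between the weighted and the equal-weight problem. \emph{How many
terms are needed if the weights may differ by a factor of at most $K$? And in rank one,
where weights are not needed for existence, does a greedy argument need them?}

Our main result is the following.

\begin{thm}\label{thm:main}
Let $0<\theta\le1$, and put
\[
L_\theta=M\ln\Bigl(1+\frac dM\Bigr)+\theta M\ln(2d).
\]
There is a deterministic greedy strategy in the online game, with weights
$s_1,s_2,\ldots\in[\theta,2]$, such that for every $k\ge1$
\[
\norm{\frac1k\sum_{r\in[k]}s_rA_{i_r}-\id_d}
\le C\max\left\{\frac{L_\theta}{k},\sqrt{\frac{L_\theta}{k}}\right\}.
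\]
If $\theta=1$, then all the weights equal $1$.
\end{thm}

Up to the constant, the case $\theta=1$ is the theorem of \cite{Iva}. Since
$M\ln(1+d/M)\le d$, small $\theta$ gives the bound of \cite{BSS,CHS}, and improves it
when $M\ll d$. For $M=d$, linear size is reached with weights in $[1/\ln(2d),2]$,
whatever the ranks are.

The trade-off is optimal. Call a matrix $S$ \emph{$\e$-accurate} if
$\norm{\alpha S-\id_d}\le\e$ for some $\alpha>0$. Consider sums $\sum_r w_rA_{i_r}$ with
all $w_r\in[1,K]$, repetitions being allowed. Let $N_{\rm fix}$ be the least $N$ such
that every $M$-decomposition admits an $\e$-accurate sum of this kind with at most $N$
terms. Let $N_{\rm on}$ be the least $N$ such that the online player can always produce
one within $N$ rounds. Let $N_{\rm John}$ be the same number when the adversary may
offer only John decompositions.

\begin{thm}\label{thm:opt}
Let $d\ge5$, $M\ge4$, $K\ge1$ and $0<\e\le1/100$, and put $L=L_{1/K}$. Then:
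\begin{enumerate}
\item[(i)] $cL/\e^2\le N_{\rm on}\le CL/\e^2$.
\item[(ii)] $cL\le N_{\rm fix}\le CL/\e^2$. If $d\ge M\e^{-16}$, then
$N_{\rm fix}\ge cL/\e^2$.
\item[(iii)] $\displaystyle c\,\frac d{\e^2}\Bigl(1+\frac{\ln d}K\Bigr)\le N_{\rm John}\le
C\,\frac d{\e^2}\Bigl(1+\frac{\ln d}K\Bigr)$.
\end{enumerate}
\end{thm}

By (iii), an online rule can sparsify John decompositions to linear size if and only if
its weights may spread over a factor of order $\ln d$. This obstruction comes from
asking for both spectral bounds together. Either barrier of \cite{BSS}, taken alone, can
be maintained with a constant weight; see \cite{BSU,CDKU} for one-sided equal-weight
results of linear size.

For equal weights in rank one we can also find the leading constant.

\begin{thm}\label{thm:sharp}
Let $d\to\infty$ and $N/(d\ln d)\to\infty$. In the online game with John decompositions,
the least value of
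\[
\norm{\frac dN\sum_{r\in[N]}u_{i_r}\otimes u_{i_r}-\id_d}
\]
that the player can guarantee is $(1+o(1))\sqrt{d\ln d/N}$. This value is achieved by
choosing $i_k$ to minimize
$F_\delta\bigl(\sum_{r\in[k]}(u_{i_r}\otimes u_{i_r}-\id_d/d)\bigr)$, where
$\delta=2\sqrt{d\ln d/N}$.
\end{thm}

This is the fixed-length rule of \cite{Iva} with its parameter asymptotically doubled.
The analysis in \cite{Iva} gives the constant $2$, and independent sampling from an
orthonormal basis gives $\sqrt2$ \cite{RS}. So in the worst case the greedy rule needs
half as many terms as sampling, and no online rule needs asymptotically fewer.

Two questions remain open. Theorem~\ref{thm:opt}(ii) does not determine the dependence
of $N_{\rm fix}$ on $\e$ when $d<M\e^{-16}$. Also, our rank-one lower bounds use
decompositions that change from round to round.

\begin{prb}
Is there, for each $d$, a single John decomposition on which the greedy rule for
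$F_\delta$ needs $cd\ln d$ steps to reach a small constant error, for every choice of
$\delta$?
\end{prb}

Section~\ref{sec:pot} defines the potential and states a one-step averaging theorem,
from which Theorem~\ref{thm:main} is deduced in Section~\ref{sec:main}.
Sections~\ref{sec:opt} and~\ref{sec:sharp} prove Theorems~\ref{thm:opt}
and~\ref{thm:sharp}. The averaging theorem is proved last, in Section~\ref{sec:step}.

\section{The potential and the weighted averaging principle}\label{sec:pot}

Fix $\theta\in(0,1]$. In Sections~\ref{sec:pot}, \ref{sec:main} and~\ref{sec:step} we use
the parameters
\[
n=2d,\qquad \mu=\min\{M,n\},\qquad q=2+\ln\frac n\mu,\qquad g=\mu^{1-1/q},\qquad
\nu=1+\theta M .
\]
A \emph{density} is an $n\times n$ matrix $P\succeq0$ of trace one. Put
\[
T(P)=\frac q{q-1}\tr P^{1-1/q},\qquad H(P)=-\tr(P\ln P),\qquad \ip PX=\tr(PX).
\]
For $a,b\ge0$ and a symmetric $d\times d$ matrix $Y$, define
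\[
\Phi_{a,b}(Y)=\max_{P\text{ density}}\bigl\{\ip P{Y\oplus(-Y)}+aT(P)+bH(P)\bigr\}.
\]

\begin{thm}[One-step averaging with weights]\label{thm:step}
Let $a\ge6qg$ and $b\ge\nu$. For every symmetric $Y$ and every $M$-decomposition there
are weights $s_i\in[\theta,2]$ with $\sum_i\lambda_i/s_i=1$ such that
\[
\sum_{i\in[m]}\frac{\lambda_i}{s_i}\,\Phi_{a,b}(Y+s_iA_i-\id_d)
\le\Phi_{a,b}(Y)+\frac{6qg}a+\frac\nu b .
\]
If $\theta=1$, then $s_i=1$ for all $i$.
\end{thm}

The weights are given explicitly by \eqref{eq:weights} below. The greedy rule picks the
index that minimizes $\Phi_{a,b}(Y+s_iA_i-\id_d)$, and gives it the weight $s_i$.

\begin{lem}\label{lem:control}
If $a'\ge a\ge0$ and $b'\ge b\ge0$, then
\[
\norm Y\le\Phi_{a',b'}(Y)\le\Phi_{a,b}(Y)+2n^{1/q}(a'-a)+(b'-b)\ln n .
\]
\end{lem}

\begin{proof}
We have $\max_P\ip P{Y\oplus(-Y)}=\norm Y$. By concavity and $q\ge2$, every density
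satisfies $0\le T(P)\le2n^{1/q}$ and $0\le H(P)\le\ln n$.
\end{proof}

\subsection{Origin of the potential}

For $a=0$ we have $\Phi_{0,b}=b\ln F_{1/b}$. For $b=0$ we get the variational form of the
barrier method due to Allen-Zhu, Liao and Orecchia \cite{ALO}, and our estimate for the
barrier term follows theirs. A sum of Tsallis and Shannon entropies was used by Zimmert
and Seldin \cite{ZS} for bandits with delayed feedback. The idea that each step may be
estimated with either of the two entropies comes from that literature.

Here it works as follows. The barrier prescribes a weight for each matrix, and this
weight is small when the matrix acts strongly on the extreme eigenspaces of $Y$. If the
prescribed weight exceeds $\theta$, we use it and charge the step to the barrier.
Otherwise we use the weight $\theta$. The added matrix then has norm at most $\theta M$,
and we charge the step to the exponential. This is why $\ln(2d)$ is multiplied by
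$\theta M$ rather than by $M$.

\section{Proof of the main theorem}\label{sec:main}

Put $D_1=12qgn^{1/q}$ and $D_2=\nu\ln n$. We first check that
\begin{equation}\label{eq:D}
D_1+D_2\le CL_\theta .
\end{equation}
Since $gn^{1/q}=\mu(n/\mu)^{1/q}\le e\mu$, we have $D_1\le12e\mu(2+\ln(n/\mu))$. If $M<d$,
then $\mu=M$ and $D_1\le CM\ln(1+d/M)$. The function $M\mapsto M\ln(1+d/M)$ is
increasing, so for $M\ge d$ it is at least $d\ln2$, while $D_1\le Cd$. The same
monotonicity gives $\ln(2d)\le2\ln(1+d)\le2M\ln(1+d/M)$, so $D_2\le2L_\theta$.

Set $Y_0=0$ and $a_0=b_0=0$. For $k\ge1$ let
\[
a_k=6qg\max\bigl\{1,\sqrt{k/D_1}\bigr\},\qquad b_k=\nu\max\bigl\{1,\sqrt{k/D_2}\bigr\}.
\]
In round $k$ apply the greedy rule to $Y_{k-1}$ with parameters $a_k,b_k$. Let $i_k$ be
the chosen index, write $s_k$ for its weight, and put $Y_k=Y_{k-1}+s_kA_{i_k}-\id_d$.
A minimum does not exceed an average, so Theorem~\ref{thm:step} and
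Lemma~\ref{lem:control} give
\[
\Phi_{a_k,b_k}(Y_k)\le\Phi_{a_{k-1},b_{k-1}}(Y_{k-1})+2n^{1/q}(a_k-a_{k-1})
+(b_k-b_{k-1})\ln n+\sqrt{\frac{D_1}k}+\sqrt{\frac{D_2}k}.
\]
Sum these inequalities, using $\Phi_{0,0}(0)=0$ and $\sum_{r\in[k]}r^{-1/2}\le2\sqrt k$.
We get
\[
\norm{Y_k}\le\Phi_{a_k,b_k}(Y_k)\le
\sum_{j=1}^2\Bigl(\max\bigl\{D_j,\sqrt{kD_j}\bigr\}+2\sqrt{kD_j}\Bigr).
\]
Dividing by $k$ and using \eqref{eq:D} proves Theorem~\ref{thm:main}. \qed

\section{Proof of optimality}\label{sec:opt}

The upper bounds in Theorem~\ref{thm:opt} follow from Theorem~\ref{thm:main}. Take
$\theta=\min\{1,2/K\}$ and $w_r=s_r/\theta$. Then $w_r\in[1,K]$ and $L_\theta\le2L$.

For the lower bounds, note that an $\e$-accurate matrix $S$ is positive definite and
satisfies
\begin{equation}\label{eq:acc}
\lambda_{\max}(S)-\lambda_{\min}(S)\le\e\bigl(\lambda_{\max}(S)+\lambda_{\min}(S)\bigr).
\end{equation}

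\subsection{Matrices of arbitrary rank}

We start with diagonal examples for $M=2$. They are weighted variants of Spencer's
balancing game \cite{Spe} and of known lower bounds for sparse mixed strategies
\cite{KY}; compare also \cite{INP}. Call an $n\times n$ matrix $B$ \emph{balanced} if it
is diagonal, $0\preceq B\preceq2\id_n$ and $\tr B=n$.

\begin{lem}\label{lem:gadget}
Let $n\ge4$ and $\e\le1/100$, and allow arbitrary positive weights.
\begin{enumerate}
\item[(a)] An adversary offering decompositions of $\id_n$ into balanced matrices can
ensure that every $\e$-accurate sum has at least $c\e^{-2}\ln n$ terms.
\item[(b)] There is a single decomposition of $\id_n$ into balanced matrices for which
every $\e$-accurate sum has at least $c\ln n$ terms, and at least $c\e^{-2}\ln n$ terms
if $n\ge\e^{-16}$.
\end{enumerate}
\end{lem}

\begin{proof}
In both constructions we label some of the coordinates, and all unlabelled diagonal
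entries equal $1$. A sum of total weight $W$ has the form $W\id_n+Z$, and the spectrum of
$Z$ will be symmetric about $0$. By \eqref{eq:acc}, accuracy then forces
$\norm Z\le\e W$.

(a) Let $\ell=\lfloor\log_2n\rfloor-1$ and $h=\lfloor1/(5\e^2)\rfloor$. Use the labels
$(\sigma,i)\in\{\pm1\}^\ell\times[2]$. The adversary plays $\ell$ phases of $h$ rounds
each, and afterwards offers only $\id_n$. In phase $j$ it maintains a vector
$V_j\in\R^2$, initially zero. In each round it takes a unit vector $v\perp V_j$ and
offers the two matrices with entries $1\pm\sigma_jv_i$, each with coefficient $1/2$. It
then adds $\pm wv$ to $V_j$, according to the sign and the weight $w$ chosen.

Let $W_j$ be the weight spent so far in phase $j$. The number $|V_j|^2$ is the sum of the
squares of the weights in that phase, so $|V_j|\ge W_j/\sqrt h$. Hence, throughout the
first $\ell h$ rounds,
\[
\norm Z=\max_{i\in[2]}\sum_{j\in[\ell]}|(V_j)_i|\ge\frac12\sum_{j\in[\ell]}|V_j|
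\ge\frac W{2\sqrt h}>\e W .
\]

(b) If $n<\e^{-16}$, let $h=1$. Otherwise let $h$ be the power of two in
$[1/(24\e^2),1/(12\e^2))$. There is a list $\mathcal F$ of $h^4$ functions
$f:[h]\to\{\pm1\}$ such that
\begin{equation}\label{eq:fourwise}
\frac1{h^4}\sum_{f\in\mathcal F}\Bigl|\sum_{i\in[h]}z_if(i)\Bigr|\ge\frac{|z|}{\sqrt3}
\ge\frac1{\sqrt{3h}}\sum_{i\in[h]}|z_i|\qquad(z\in\R^h).
\end{equation}
For $h=1$ this is trivial. Otherwise, compose the polynomials of degree at most $3$ over
$\mathbb F_h$ with a nontrivial additive character. This gives $4$-wise independent
signs, so $\xi=\sum_iz_if(i)$ has $\mathbb E\xi^2=|z|^2$ and $\mathbb E\xi^4\le3|z|^4$.
H\"older's inequality then gives \eqref{eq:fourwise}.

Let $\ell=\lfloor\log_2(n/h^4)\rfloor$, so that $\ell\ge\frac12\log_2n$. Use the labels
$(\sigma,f)\in\{\pm1\}^\ell\times\mathcal F$. For $(j,i)\in[\ell]\times[h]$, let $B_{ji}$
have the entries
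\[
1+\frac12\Bigl(\sigma_jf(i)-\frac1{\ell h}\sum_{j',i'}\sigma_{j'}f(i')\Bigr).
\]
These matrices are balanced, and their average is $\id_n$. Consider a sum
$\sum w_{ji}B_{ji}$ with at most $\ell h/2$ terms, normalized so that $W=1$. Put
$z_{ji}=w_{ji}-1/(\ell h)$. The $z_{ji}$ sum to zero and at least half of them equal
$-1/(\ell h)$, so $\sum|z_{ji}|\ge1$. By \eqref{eq:fourwise},
\[
\norm Z=\frac12\max_{f\in\mathcal F}\sum_{j\in[\ell]}\Bigl|\sum_{i\in[h]}z_{ji}f(i)\Bigr|
\ge\frac1{2\sqrt{3h}}>\e . \qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:opt}(i) and (ii)]
Let $G(n)$ be the lower bound from Lemma~\ref{lem:gadget}, where we use (a) for (i) and
(b) for (ii). It suffices to treat the two terms of $L$ separately.

\medskip\noindent\textbf{Step 1: the term $M\ln(1+d/M)$.}
Split the coordinates into $b=\min\{\lfloor M/2\rfloor,\lfloor d/4\rfloor\}$ blocks, each
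of size at least $n=\lfloor d/b\rfloor\ge4$. Run the construction separately in each
block. If a block currently offers $B$ with coefficient $\lambda$, offer $bB$, extended by
zero, with coefficient $\lambda/b$. Together these offers form an $M$-decomposition. An
accurate sum is accurate in every block, so it has at least $bG(n)$ terms.

If $M\ge d/2$, then $b\ge d/8$, while $M\ln(1+d/M)\le d$. If $M<d/2$, then $b\ge M/4$ and
$n\ge1+d/M$. In both cases $b\ln n\ge cM\ln(1+d/M)$. Moreover, $d\ge M\e^{-16}$ implies
$n\ge\e^{-16}$.

\medskip\noindent\textbf{Step 2: the term $M\ln(2d)/K$.}
Run the construction in dimension $d-1$. If it offers $B$ with coefficient $\lambda$,
offer $(M/2)B\oplus0$ with coefficient $2\lambda/M$. Also offer $0\oplus(1-2/M)^{-1}$
with coefficient $1-2/M$. This is an $M$-decomposition.

In an accurate sum, let $W_1$ and $W_0$ be the total weights of the matrices of the first
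and second kind. All weights are at least $1$, so $W_1\ge G(d-1)$. The first $d-1$
diagonal entries have average $MW_1/2$, and the last entry is at most $2W_0$. By
\eqref{eq:acc} the condition number is at most $2$, so $W_0\ge MW_1/8$. All weights are
at most $K$, so the sum has at least $MG(d-1)/(8K)$ terms. Again, $d\ge M\e^{-16}$
implies $d-1\ge\e^{-16}$.
\end{proof}

\subsection{John decompositions}

From here until the end of Section~\ref{sec:sharp} we drop the factor $d$ and write
$S=\sum_rw_r\,u_{i_r}\otimes u_{i_r}$. Let $t=\tr S/d$, let $y\in\R^d$ be the diagonal of
$S$, and put $\osc y=\max_jy_j-\min_jy_j$. The \emph{profile} of a unit vector $u$ is the
probability vector $x$ of its squared coordinates. Choosing $u$ with weight $w$ replaces
$y$ by $y+wx$.

\begin{lem}\label{lem:offer}
Let $h\in\R^d$ and $\bar h=\frac1d\sum_jh_j$. There is a John decomposition in which the
profile $x$ of every vector has at most two nonzero coordinates and satisfies
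$\ip hx=\bar h$.
\end{lem}

\begin{proof}
The polytope $\{x\ge0:\sum_jx_j=1,\ \ip hx=\bar h\}$ contains $(1/d,\dots,1/d)$, and its
vertices have at most two nonzero coordinates. Write $(1/d,\dots,1/d)$ as a convex
combination of vertices. Share the coefficient of each vertex $x$ equally among the
vectors $(\pm\sqrt{x_j})_{j\in[d]}$. The off-diagonal entries cancel.
\end{proof}

With $h=e_a-e_b$, the difference $y_a-y_b$ stays constant. So at any moment the adversary
can \emph{freeze} the game, after which $\osc y$ never falls below its current value.

Fix a partition $[d]=I_+\cup I_-$ into parts of sizes $\lfloor d/2\rfloor$ and
$\lceil d/2\rceil$. The adversary will tie high coordinates in $I_+$ to low coordinates in
$I_-$, so that the player cannot raise the latter without raising the former. Columns
that couple a high and a low coordinate also drive lower bounds in online discrepancy;
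see \cite{AT}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:opt}(iii)]
If $S$ is accurate, then \eqref{eq:acc} gives
\begin{equation}\label{eq:width}
\osc y\le\lambda_{\max}(S)-\lambda_{\min}(S)<4\e t .
\end{equation}
Let $N$ be the number of terms of $S$.

\medskip\noindent\textbf{Step 1: $N\ge d/(32\e^2)$.}
Apply Lemma~\ref{lem:offer} in an eigenbasis of the current $S$, with $h$ the vector of
eigenvalues. Every offered vector then satisfies $\ip u{(S-t\id_d)u}=0$. So a step of
weight $w$ increases $\tr(S-t\id_d)^2$ by $w^2(1-1/d)$. For an accurate sum,
\[
16\e^2t^2d\ge\tr(S-t\id_d)^2\ge\frac12\sum_rw_r^2\ge\frac{(td)^2}{2N}.
\]
This also settles the case $d<18$.

\medskip\noindent\textbf{Step 2: $N\ge d\ln d/(768K\e^2)$ for $d\ge18$.}
Put $\delta=96\e\le1$ and $\kappa=\delta/24=4\e$. Define the convex function
\[
V(y)=\frac1\delta\ln\Bigl(\frac1{|I_+|}\sum_{j\in I_+}e^{\delta y_j}\Bigr)
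+\frac1\delta\ln\Bigl(\frac1{|I_-|}\sum_{j\in I_-}e^{-\delta y_j}\Bigr).
\]
Then $V(0)=0$ and $V(y)\le\osc y$. On each $I_\pm$, let $(P_j)$ be the probability vector
proportional to $(e^{\pm\delta y_j})$. Thus $\partial_jV=\pm P_j$ for $j\in I_\pm$.

The adversary freezes as soon as $\osc y\ge\ln d/(2\delta)$. Until then
$P_j\le\sqrt d/\lfloor d/2\rfloor\le1/2$ for all $j$. For $0<P\le1/2$ and $|s|\le1$,
\begin{equation}\label{eq:second}
\frac1\delta\ln\bigl(1-P+Pe^{\delta s}\bigr)\ge Ps+\frac\delta{12}Ps^2,
\end{equation}
because the second derivative of the left side is at least
$\delta P(1-P)e^{-\delta|s|}\ge\delta P/6$.

Before freezing, the adversary applies Lemma~\ref{lem:offer} with $h_j=P_j$ on $I_+$ and
$h_j=-(1-\kappa)P_j$ on $I_-$. For an offered profile $x$, put
$p_\pm=\sum_{j\in I_\pm}P_jx_j$. Then
\[
p_+-(1-\kappa)p_-=\kappa/d .
\]
In particular $p_+>p_-/2$. If $p_-=0$, convexity gives $V(y+x)-V(y)\ge p_+=\kappa/d$.
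Otherwise $x$ is supported on one index $a\in I_+$ and one index $b\in I_-$. Since
$x_a+x_b=1$, inequality \eqref{eq:second} gives
\[
V(y+x)-V(y)\ge p_+-p_-+\frac\delta{12}(p_+x_a+p_-x_b)\ge p_+-p_-+\kappa p_-=\frac\kappa d .
\]
By convexity, $V(y+wx)-V(y)\ge w\kappa/d$ for every $w\ge1$. Hence $V(y)\ge\kappa t$
until the game is frozen, and at all times
\[
\osc y\ge\min\Bigl\{4\e t,\ \frac{\ln d}{192\e}\Bigr\}.
\]
By \eqref{eq:width}, an accurate sum has $t\ge\ln d/(768\e^2)$. Finally, $td\le NK$.
\end{proof}

\section{Proof of the sharp bound for equal weights}\label{sec:sharp}

In this section all weights equal $1$ and $t=N/d$, so that $t/\ln d\to\infty$. Put
$Y_k=\sum_{r\in[k]}(u_{i_r}\otimes u_{i_r}-\id_d/d)$. Theorem~\ref{thm:sharp} says that
the best bound on $\norm{Y_N}$ that the player can guarantee is $(1+o(1))\sqrt{t\ln d}$.
All $o(1)$ terms are uniform over the rounds and over the choices of both players.

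The factor $2$ gained over sampling has a simple source. A unit vector must divide its
mass between the top and the bottom of the spectrum.

\subsection{The greedy rule}

Let $\mathcal L(\alpha,\beta)=\int_0^1\alpha^\tau\beta^{1-\tau}\,d\tau$ be the logarithmic
mean. It equals $(\alpha-\beta)/\ln(\alpha/\beta)$ for $\alpha\ne\beta$, and it is at most
$(\alpha+\beta)/2$.

\begin{lem}\label{lem:dyson}
Let $Z$ be symmetric with eigenvalues $z_j$, and let $u$ be a unit vector with profile $x$
in an eigenbasis of $Z$. For $|s|\le1$,
\[
\tr e^{Z+s\,u\otimes u}\le\tr e^Z+(s+|s|^3)\ip u{e^Zu}
+\frac{s^2}2\sum_{i,j}x_ix_j\mathcal L(e^{z_i},e^{z_j}).
\]
\end{lem}

\begin{proof}
Put $\varphi(\tau)=\ip u{e^{\tau Z}u}$. The Dyson expansion of the exponential gives
\[
\frac d{ds}\tr e^{Z+s\,u\otimes u}=\ip u{e^{Z+s\,u\otimes u}u}
=\sum_{k\ge0}s^k\int\varphi(\tau_0)\cdots\varphi(\tau_k)\,d\tau_1\cdots d\tau_k,
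\]
where the integral is over $\tau_i\ge0$ with $\tau_0+\dots+\tau_k=1$. By Jensen's
inequality $\varphi(\tau)\le\varphi(1)^\tau$ on $[0,1]$, so the $k$th integral lies in
$[0,\varphi(1)/k!]$. For $k=1$ it equals the double sum in the statement. Now integrate
in $s$, and use $\sum_{k\ge2}|s|^{k+1}/(k+1)!\le|s|^3$.
\end{proof}

Let $\delta=2\sqrt{\ln d/t}=o(1)$ and $F=F_\delta$.

\begin{lem}\label{lem:half}
If $\tr Y=0$ and $F(Y)\ge d\ln d$, then every John decomposition contains a vector $u$
with
\[
F(Y+u\otimes u-\id_d/d)\le\Bigl(1+(1+o(1))\frac{\delta^2}{4d}\Bigr)F(Y).
\]
\end{lem}

\begin{proof}
Work in an eigenbasis of $\delta Y$, with eigenvalues $z_j$. Define $\Lambda>0$ by
$F(Y)=de^{\Lambda^2}$, so that $\Lambda\to\infty$. The sets
$E_\pm=\{j:\pm z_j\ge\Lambda^2-2\Lambda\}$ are disjoint for large $d$. Since
$\sum_jz_j=0$, the number $d'=d-|E_+|$ is positive, and Jensen's inequality gives
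\[
|E_+|(\Lambda^2-2\Lambda)\le\sum_{j\notin E_+}(-z_j)\le d'\ln\frac{F(Y)}{d'}
\le d'\Lambda^2+d .
\]
The same holds for $E_-$. Therefore
\begin{equation}\label{eq:halfsize}
|E_\pm|\le(1/2+o(1))\,d .
\end{equation}

Put $P^\pm_j=e^{\pm z_j}/F(Y)$, so that $\sum_j(P_j^++P_j^-)=1$. For a unit vector $u$
with profile $x$, put
\[
p_\pm=\sum_jP_j^\pm x_j,\qquad x_\pm=\sum_{j\in E_\pm}x_j,\qquad
Q_\pm=\sum_{i,j}x_ix_j\mathcal L(P_i^\pm,P_j^\pm)\le p_\pm .
\]
If $j\notin E_+$, then $P_j^+\le e^{-2\Lambda}/d$. In that case $\mathcal L(P_i^+,P_j^+)$
is at most $P_i^+/\Lambda$ if $P_i^+\ge e^{-\Lambda}/d$, and at most $e^{-\Lambda}/d$
otherwise. For $i,j\in E_+$ we bound the logarithmic mean by the arithmetic mean. Arguing
in the same way for $E_-$, we get
\[
Q_\pm\le p_\pm x_\pm+2p_\pm/\Lambda+e^{-\Lambda}/d .
\]

Let $\Delta=\frac1d\sum_j(P_j^+-P_j^-)$ and $\xi=p_+-p_--\Delta$. Apply
Lemma~\ref{lem:dyson} with $Z=\pm\delta Y$ and $s=\pm\delta$, and use
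$e^{\mp\delta/d}=1\mp\delta/d+O(\delta^2/d^2)$. For some $0\le\eta=o(1)$ independent of
$u$,
\begin{equation}\label{eq:ratio}
\frac{F(Y+u\otimes u-\id_d/d)}{F(Y)}\le1+\delta\xi
+\frac{\delta^2}2\Bigl(p_+x_++p_-x_-+\eta\bigl(p_++p_-+\tfrac1d\bigr)\Bigr).
\end{equation}
Choose a sign $\tau$ with $\tau\Delta=|\Delta|$. Since $x_++x_-\le1$,
\[
p_+x_++p_-x_-\le p_{-\tau}+(p_\tau-p_{-\tau})x_\tau=p_{-\tau}+|\Delta|x_\tau+\tau\xi x_\tau .
\]
Put $\Gamma=p_{-\tau}+|\Delta|x_\tau+\eta(p_++p_-+1/d)\ge0$ and
$\beta=1+\tau\delta x_\tau/2$. As $\beta(1+\delta)\ge1$, the right side of
\eqref{eq:ratio} is at most
\[
1+\delta\beta\xi+\frac{\delta^2}2\Gamma\le
1+\delta\beta\Bigl(\xi+\frac{\delta(1+\delta)}2\Gamma\Bigr).
\]

Now average over the decomposition. Each $x_j$ has mean $1/d$. So $\xi$ has mean $0$, and
$p_{-\tau}$ has mean $(1/d-|\Delta|)/2$. By \eqref{eq:halfsize}, $x_\tau$ has mean at most
$1/2+o(1)$. Since $|\Delta|\le1/d$, the mean of $\Gamma$ is at most $(1+o(1))/(2d)$. Hence
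for some $u$ the last bracket is at most $(1+o(1))\delta/(4d)$. It remains to note that
$0<\beta\le1+o(1)$.
\end{proof}

We have $F(Y_0)=2d$, and any step multiplies $F$ by at most $e^\delta\le e$. By
Lemma~\ref{lem:half} and induction, the greedy rule satisfies
\[
F(Y_k)\le e\,d\ln d\cdot\exp\Bigl((1+o(1))\frac{k\delta^2}{4d}\Bigr).
\]
Since $e^{\delta\norm Y}\le F(Y)$, we obtain the upper bound in Theorem~\ref{thm:sharp}:
\[
\norm{Y_N}\le(1+o(1))\Bigl(\frac{\ln d}\delta+\frac{t\delta}4\Bigr)=(1+o(1))\sqrt{t\ln d}.
\]

\subsection{The adversary}

We refine Step~2 in the proof of Theorem~\ref{thm:opt}(iii). The exponential potential is
replaced by one with a root-logarithmic entropy, of the kind used for prediction with
expert advice in \cite{NBCOR}. Let $\ell(p)=\sqrt{\ln(e/p)}\ge1$ for $0<p\le1$. For
$\sigma>0$ and $z\in\R^{I_\pm}$, define
\[
U_\sigma(z)=\max_P\sum_jP_j\bigl(z_j+\sigma\ell(P_j)\bigr),\qquad
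V_\sigma(y)=U_\sigma(y|_{I_+})+U_\sigma(-y|_{I_-}),
\]
where $P$ ranges over probability vectors and $0\cdot\ell(0)=0$. Both functions are
convex. The function $p\,\ell(p)$ has first derivative $\ell-1/(2\ell)$ and second
derivative $-1/\chi(p)$, where
\[
\chi(p)=\frac{2p\ell}{1+1/(2\ell^2)} .
\]
So the maximizer $P$ is unique and positive, it depends smoothly on $z$, and it equals
$\nabla U_\sigma(z)$. Writing $\ell_j=\ell(P_j)$, we have, for some $\omega\in\R$,
\begin{equation}\label{eq:foc}
z_j+\sigma\Bigl(\ell_j-\frac1{2\ell_j}\Bigr)=\omega\qquad\text{for all }j .
\end{equation}
Differentiating \eqref{eq:foc} and $\sum_jP_j=1$ gives
\begin{equation}\label{eq:hess}
\partial_a^2U_\sigma(z)=\frac1\sigma\Bigl(\chi(P_a)-\frac{\chi(P_a)^2}{\sum_j\chi(P_j)}\Bigr)
\ge\frac2\sigma P_a(\ell_a-2)_+ .
\end{equation}
For the inequality we used convexity and the bounds $\chi(p)\ge p(2\ell-1)$,
$\chi(p)\ge4p/3$ and $\chi(p)^2\le4p$. The last one follows from $p\ell^2\le1$.

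Fix $\gamma\in(0,1/4)$. Below, the $O(\cdot)$ and $o(\cdot)$ terms may depend on
$\gamma$. Put
\[
\sigma_k^2=\gamma^2t+(1-2\gamma)\frac{N-k}d,\qquad\text{so that}\quad
\sigma_0=(1-\gamma)\sqrt t,\quad\sigma_N=\gamma\sqrt t .
\]

\begin{lem}\label{lem:adv}
Let $d$ be large, $0\le k<N$ and $\osc y\le2\sqrt{t\ln d}$. There is a John decomposition
all of whose profiles $x$ satisfy
\[
V_{\sigma_{k+1}}(y+x)\ge V_{\sigma_k}(y)-\frac4{d\sigma_k}.
\]
\end{lem}

\begin{proof}
Write $\sigma=\sigma_k$. Let $(P_j)_{j\in[d]}$ consist of the two maximizers in
$V_\sigma(y)$, so that $\sum_jP_j=2$.

\medskip\noindent\textbf{Step 1: stability.}
The function $\ell\mapsto\ell-1/(2\ell)$ has derivative at least $1$. So \eqref{eq:foc}
gives $|\ell_i-\ell_j|\le\osc y/\sigma$ within each half. Each half contains an index with
$P_i\ge1/d$. Hence
\[
\ell_j=O(\sqrt{\ln d})=o(\sigma)\qquad\text{for all }j .
\]
Suppose every $z_j$ changes by at most $1$. By monotonicity, $\omega$ changes by at most
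$1$. So each $\ell_j$ changes by at most $2/\sigma$, and $P_j=e^{1-\ell_j^2}$ changes by a
factor $1+o(1)$. Integrating \eqref{eq:hess}, we get, for $|s|\le1$,
\begin{equation}\label{eq:taylor}
U_\sigma(z+se_a)\ge U_\sigma(z)+P_as+\frac{1-o(1)}\sigma P_a(\ell_a-3)_+\,s^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: the offer.}
Put $\rho_j=(\ell_j-4)_+$ and $\eta=(1-\gamma)/(2\sigma)$. By Step~1, $\eta\rho_j\le\beta^2$
for all $j$, where $0<\beta=o(1)$. Apply Lemma~\ref{lem:offer} with
$h_j=\pm P_j+\eta P_j\rho_j$ for $j\in I_\pm$. Then $\bar h=\frac\eta d\sum_jP_j\rho_j\ge0$.
For an offered profile $x$, put $p_\pm=\sum_{j\in I_\pm}P_jx_j$ and
$\zeta=\eta\sum_jP_j\rho_jx_j$. Then
\[
p_+-p_-+\zeta=\bar h,\qquad 0\le\zeta\le\beta^2(p_++p_-).
\]
We claim that
\begin{equation}\label{eq:gain}
V_\sigma(y+x)-V_\sigma(y)\ge(1-\beta)\bar h .
\end{equation}

If $\beta(p_++p_-)\le\bar h$, then by convexity the left side is at least
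$p_+-p_-=\bar h-\zeta\ge(1-\beta)\bar h$.

Otherwise $|p_+-p_-|=|\bar h-\zeta|\le\beta(p_++p_-)$. So $p_+=(1+o(1))p_->0$, and $x$ is
supported on one index $a\in I_+$ and one index $b\in I_-$. We have
\begin{equation}\label{eq:cheb}
x_a(\ell_a-3)_++x_b(\ell_b-3)_+\ge\frac{\rho_a+\rho_b}2 .
\end{equation}
To see this, assume by symmetry that $x_a\ge x_b$. If $\ell_a\ge\ell_b$, then the larger
number on the left has the larger coefficient, and \eqref{eq:cheb} follows. If
$\ell_a<\ell_b$, then the left side is at least $(\ell_a-3)_+$. Also
$P_a=p_+/x_a\le2p_-/x_b=2P_b$, which gives $\ell_a\ge\ell_b-1$. Hence
$(\ell_a-3)_+\ge\max\{\rho_a,\rho_b\}$, and \eqref{eq:cheb} follows again.

By \eqref{eq:taylor}, \eqref{eq:cheb} and $p_+=(1+o(1))p_-$,
\[
V_\sigma(y+x)-V_\sigma(y)\ge p_+-p_-+\frac{1-o(1)}{2\sigma}(p_+\rho_a+p_-\rho_b)
\ge p_+-p_-+\zeta=\bar h .
\]
This proves \eqref{eq:gain}.

\medskip\noindent\textbf{Step 3: decreasing $\sigma$.}
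We have $\sigma_k-\sigma_{k+1}=(1+o(1))(1-2\gamma)/(2d\sigma)$. Use the maximizers for
$V_\sigma(y+x)$ as test vectors for $V_{\sigma_{k+1}}(y+x)$. By Step~1,
\begin{align*}
V_\sigma(y+x)-V_{\sigma_{k+1}}(y+x)
&\le(1+o(1))\frac{1-2\gamma}{2d\sigma}\sum_jP_j\ell_j\\
&\le(1+o(1))(1-2\gamma)\Bigl(\frac{\bar h}{1-\gamma}+\frac4{d\sigma}\Bigr),
\end{align*}
since $\sum_jP_j\ell_j\le\sum_jP_j\rho_j+8$. For large $d$ this is at most
$(1-\beta)\bar h+4/(d\sigma)$. Combining it with \eqref{eq:gain} proves the lemma.
\end{proof}

The adversary follows Lemma~\ref{lem:adv}, and freezes if $\osc y$ ever exceeds
$2\sqrt{t\ln d}$. If it never freezes, then the final diagonal satisfies
$V_{\sigma_N}(y)\ge V_{\sigma_0}(0)-4\sqrt t/\gamma$. Uniform test vectors give
$V_{\sigma_0}(0)\ge2\sigma_0\sqrt{\ln d}$. Concavity of $p\,\ell(p)$ gives
$V_{\sigma_N}(y)\le\osc y+2\sigma_N\sqrt{\ln(ed)}$. So, whether or not it freezes,
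\[
\norm{Y_N}\ge\tfrac12\osc y\ge(1-2\gamma-o(1))\sqrt{t\ln d}.
\]
Since $\gamma$ is arbitrary, Theorem~\ref{thm:sharp} follows. \qed

\section{Proof of the weighted averaging theorem}\label{sec:step}

We return to the notation of Section~\ref{sec:pot}.

\subsection{Auxiliary inequalities}

We need the Gibbs, Golden--Thompson and Lieb--Thirring inequalities; see \cite{Car}.

\begin{prp}\label{prp:trace}
Let $W,X$ be symmetric, let $Q$ be a density, let $R,B\succeq0$, and let $p\ge1$. Then
\[
\ip QW+H(Q)\le\ln\tr e^W,\qquad\tr e^{W+X}\le\tr(e^We^X),\qquad
\tr(R^{1/2}BR^{1/2})^p\le\tr(R^pB^p).
\]
\end{prp}

The next lemma lets us charge a step to either part of the potential.

\begin{lem}\label{lem:split}
If $Y\oplus(-Y)=\omega\id_n-aZ+bW$, where $\omega\in\R$, $Z\succ0$ and $W$ is symmetric,
then
\[
\Phi_{a,b}(Y)\le\omega+\frac a{q-1}\tr Z^{1-q}+b\ln\tr e^W .
\]
\end{lem}

\begin{proof}
For $x\ge0$ and $z>0$, the weighted AM--GM inequality gives
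$\frac q{q-1}x^{1-1/q}\le xz+\frac1{q-1}z^{1-q}$. Let $(x_i,v_i)$ and $(z_j,v'_j)$ be
orthonormal systems of eigenpairs of a density $Q$ and of $Z$. Apply the inequality to
$x_i$ and $z_j$, multiply by $\ip{v_i}{v'_j}^2$, and sum. This gives
$T(Q)-\ip QZ\le\frac1{q-1}\tr Z^{1-q}$. Now add the Gibbs inequality, with coefficients
$a$ and $b$, and maximize over $Q$.
\end{proof}

\begin{lem}\label{lem:cost}
Let $P$ be a density. Put $R=P^{1/q}$, $\widehat A_i=A_i\oplus A_i$ and
$g_i=\|R^{1/2}\widehat A_iR^{1/2}\|$. Then $\sum_i\lambda_ig_i\le g$.
\end{lem}

\begin{proof}
First, $g_i\le\ip R{\widehat A_i}$, so $\sum_i\lambda_ig_i\le\tr R\le n^{1-1/q}$.

Second, $g_i=\|\widehat A_i^{1/2}R\widehat A_i^{1/2}\|=\ip v{Rv}$, where $v$ is the image
of a unit vector under $\widehat A_i^{1/2}$. Thus $v\otimes v\preceq\widehat A_i$ and
$|v|^2\le M$. By H\"older's inequality in an eigenbasis of $P$,
\[
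g_i\le\ip v{Pv}^{1/q}|v|^{2(1-1/q)}\le\ip P{\widehat A_i}^{1/q}M^{1-1/q}.
\]
Since $\sum_i\lambda_i\ip P{\widehat A_i}=1$, Jensen's inequality gives
$\sum_i\lambda_ig_i\le M^{1-1/q}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:step}}

The function $\psi(p)=b\ln p-ap^{-1/q}$ is an increasing bijection from $(0,\infty)$ onto
$\R$. So there is $\omega\in\R$ for which $P=\psi^{-1}\bigl(Y\oplus(-Y)-\omega\id_n\bigr)$
has trace one. This density is positive definite and commutes with
$J=\id_d\oplus(-\id_d)$. With $R=P^{1/q}$,
\begin{equation}\label{eq:base}
Y\oplus(-Y)=\omega\id_n-aR^{-1}+b\ln P,\qquad
\Phi_{a,b}(Y)\ge\omega+\frac a{q-1}\tr R^{q-1}.
\end{equation}
The inequality follows by substituting $P$ into the definition of $\Phi_{a,b}$.

With $g_i$ as in Lemma~\ref{lem:cost}, define the weights by
\begin{equation}\label{eq:weights}
\frac1{s_i}=\min\Bigl\{\frac1\theta,\ \tau+\frac{g_i}{2g}\Bigr\}.
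\end{equation}
The sum $\sum_i\lambda_i/s_i$ is at most $1$ for $\tau=1/2$, by Lemma~\ref{lem:cost}, and
at least $1$ for $\tau=1$. Choose $\tau\in[1/2,1]$ so that it equals $1$; if $\theta=1$,
take $\tau=1$. Then $s_i\in[\theta,2]$, and $s_i=1$ if $\theta=1$. Moreover,
$s_ig_i\le2g$ whenever $s_i>\theta$.

Put $X_i=J(s_i\widehat A_i-\id_n)$, which is the increment of $Y\oplus(-Y)$, and
\[
\Delta_i=\Phi_{a,b}(Y+s_iA_i-\id_d)-\Phi_{a,b}(Y).
\]

\medskip\noindent\textbf{Case 1: $s_i>\theta$.}
Let $G=s_iR^{1/2}\widehat A_iR^{1/2}$ and $E=a^{-1}R^{1/2}X_iR^{1/2}=a^{-1}J(G-R)$. We have
$0\preceq G\preceq2g\,\id_n$ and $0\preceq R\preceq\id_n\preceq g\,\id_n$, and $J$
commutes with $G$ and $R$. Hence
\[
\norm E\le\frac{2g}a\le\frac1{3q},\qquad
E^2\preceq\frac2{a^2}(G^2+R^2)\preceq\frac{2g}{a^2}(2G+R).
\]
In particular $Z=R^{-1}-X_i/a=R^{-1/2}(\id_n-E)R^{-1/2}$ is positive definite. For
$|x|\le1/(3q)$ we have $(1-x)^{q+1}\ge1/2$, so Taylor's formula gives
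\[
(1-x)^{1-q}\le1+(q-1)x+q(q-1)x^2 .
\]
By the Lieb--Thirring inequality with $p=q-1$,
\[
\tr Z^{1-q}\le\tr\bigl(R^{q-1}(\id_n-E)^{1-q}\bigr)
\le\tr R^{q-1}+(q-1)\ip{R^{q-1}}{E+qE^2}.
\]
Apply Lemma~\ref{lem:split} with this $Z$ and $W=\ln P$, and subtract \eqref{eq:base}.
Since $R^q=P$, we obtain
\[
\Delta_i\le a\ip{R^{q-1}}{E+qE^2}\le\ip P{X_i}+\frac{2qg}a\bigl(2s_i\ip P{\widehat A_i}+1\bigr).
\]

\medskip\noindent\textbf{Case 2: $s_i=\theta$.}
Now $\norm{X_i}\le\nu\le b$, and
$X_i^2\preceq\theta^2\widehat A_i^2+\id_n\preceq\theta Ms_i\widehat A_i+\id_n$. Apply
Lemma~\ref{lem:split} with $Z=R^{-1}$ and $W=\ln P+X_i/b$, and subtract \eqref{eq:base}.
The Golden--Thompson inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
\[
\Delta_i\le b\ln\ip P{e^{X_i/b}}\le\ip P{X_i}+\frac1b\ip P{X_i^2}
\le\ip P{X_i}+\frac1b\bigl(\theta Ms_i\ip P{\widehat A_i}+1\bigr).
\]

\medskip
Both remainders are non-negative, so for every $i$
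\[
\Delta_i\le\ip P{X_i}+\frac{2qg}a\bigl(2s_i\ip P{\widehat A_i}+1\bigr)
+\frac1b\bigl(\theta Ms_i\ip P{\widehat A_i}+1\bigr).
\]
Average this with the coefficients $\lambda_i/s_i$. The matrices $X_i$ have mean $0$, and
the numbers $s_i\ip P{\widehat A_i}$ have mean $1$. So the mean of $\Delta_i$ is at most
$6qg/a+\nu/b$. \qed

\begin{thebibliography}{NBCOR21}

\bibitem[ALO15]{ALO} Z.~Allen-Zhu, Z.~Liao, and L.~Orecchia, \emph{Spectral sparsification
and regret minimization beyond matrix multiplicative updates}, STOC 2015.

\bibitem[AT26]{AT} D.~J. Altschuler and K.~Tikhomirov, \emph{The threshold for online
balancing of i.i.d.\ binary vectors}, arXiv:2609.14975.

\bibitem[BSU23]{BSU} F.~Bartel, M.~Sch\"afer, and T.~Ullrich, \emph{Constructive
subsampling of finite frames with applications in optimal function recovery}, Appl.
Comput. Harmon. Anal. 65 (2023).

\bibitem[BSS12]{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava, \emph{Twice-Ramanujan
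sparsifiers}, SIAM J. Comput. 41 (2012).

\bibitem[Car10]{Car} E.~Carlen, \emph{Trace inequalities and quantum entropy: an
introductory course}, Contemp. Math. 529 (2010).

\bibitem[CHS16]{CHS} M.~K. de Carli Silva, N.~J.~A. Harvey, and C.~M. Sato, \emph{Sparse
sums of positive semidefinite matrices}, ACM Trans. Algorithms 12 (2016).

\bibitem[CDKU26]{CDKU} A.~Chkifa, M.~Dolbeault, D.~Krieg, and M.~Ullrich,
\emph{Constructive discretization and approximation in reproducing kernel Hilbert spaces},
arXiv:2602.18719.

\bibitem[EJ26]{EJ} E.~Ezeunala and H.~Jiang, \emph{Kadison--Singer in deterministic
polynomial time}, arXiv:2609.17266.

\bibitem[FY19]{FY} O.~Friedland and P.~Youssef, \emph{Approximating matrices and convex
bodies}, Int. Math. Res. Not. (2019).

\bibitem[Iva26]{Iva} G.~Ivanov, \emph{Greedy sparsifications of sums of positive
semidefinite matrices}, arXiv:2604.06439.

\bibitem[INP20]{INP} G.~Ivanov, M.~Nasz\'odi, and A.~Polyanskii, \emph{Approximation of the
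average of some random matrices}, J. Funct. Anal. 279 (2020).

\bibitem[JSS26]{JSS} A.~Jadbabaie, A.~Saberi, and S.~Sra, \emph{Kadison--Singer partitions
and Bilu--Linial graph signings in polynomial time}, arXiv:2609.23855.

\bibitem[Kat26]{Kat} T.~Kathuria, \emph{A walk from free probability to matrix discrepancy
III: higher rank Kadison--Singer and spectrally thin trees}, arXiv:2609.21279.

\bibitem[KY15]{KY} P.~Klein and N.~E. Young, \emph{On the number of iterations for
Dantzig--Wolfe optimization and packing-covering approximation algorithms}, SIAM J.
Comput. 44 (2015).

\bibitem[MSS15]{MSS} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava, \emph{Interlacing
families II: mixed characteristic polynomials and the Kadison--Singer problem}, Ann. of
Math. 182 (2015).

\bibitem[NBCOR21]{NBCOR} J.~Negrea, B.~Bilodeau, N.~Campolongo, F.~Orabona, and D.~M. Roy,
\emph{Minimax optimal quantile and semi-adversarial regret via root-logarithmic
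regularizers}, NeurIPS 2021.

\bibitem[Oli10]{Oli} R.~I. Oliveira, \emph{Sums of random Hermitian matrices and an
inequality by Rudelson}, Electron. Commun. Probab. 15 (2010).

\bibitem[RS98]{RS} M.~Raab and A.~Steger, \emph{``Balls into bins'': a simple and tight
analysis}, RANDOM 1998.

\bibitem[Rud99]{Rud} M.~Rudelson, \emph{Random vectors in the isotropic position}, J. Funct.
Anal. 164 (1999).

\bibitem[Spe77]{Spe} J.~Spencer, \emph{Balancing games}, J. Combin. Theory Ser. B 23 (1977).

\bibitem[WX08]{WX} A.~Wigderson and D.~Xiao, \emph{Derandomizing the Ahlswede--Winter
matrix-valued Chernoff bound using pessimistic estimators, and applications}, Theory
Comput. 4 (2008).

\bibitem[ZS20]{ZS} J.~Zimmert and Y.~Seldin, \emph{An optimal algorithm for adversarial
bandits with arbitrary delays}, AISTATS 2020.

\bibitem[Zou12]{Zou} A.~Zouzias, \emph{A matrix hyperbolic cosine algorithm and
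applications}, ICALP 2012.

\end{thebibliography}

\end{document}
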